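\documentclass[12pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On the Hardness of Strategic Evasion against a Greedy Interdictor:\\ A Six-Arc Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a two-epoch interdiction setting in which the interdictor initially knows only a given part of a directed network, learns the arcs that the evader traverses, and in each epoch blocks $k$ most vital arcs of the part that he knows. Ketkov and Prokopyev proved that deciding whether the evader can keep her total loss within a given threshold is strongly $NP$-complete, even on instances where the interdictor's own problem is polynomially solvable. We give a simpler proof. It adds two nodes and six arcs to an instance of the directed Hamiltonian path problem and uses the budget $k=1$. The hardness argument does not depend on how the interdictor resolves ties. The same reduction shows that, for every fixed $k\geq 1$ and with the initial information given as part of the input, the evader's problem is strongly $NP$-hard and has no constant factor approximation algorithm unless $P=NP$.
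\end{abstract}

\section{Introduction}\label{sec:intro}

In shortest path interdiction, an \emph{interdictor} removes arcs from a network in order to raise the cost at which an \emph{evader} can travel between two given nodes~\cite{IW}. When he may remove at most $k$ arcs, his task is called the $k$-\emph{most vital arcs problem}. Borrero et al.~\cite{BPS1,BPS2} introduced a sequential version, where the interdictor starts with incomplete information and learns from the evader's moves. They showed that greedy interdiction policies perform well against an evader who always takes a shortest available path.

Ketkov and Prokopyev~\cite{KP} examined this setting from the other side. Their evader knows that the interdictor is greedy, and she may accept a costlier path now in order to influence what he blocks later. The main complexity result of~\cite{KP}, Theorem~1 there, states that her problem is strongly $NP$-complete for two decision epochs, even when the interdictor's problem is polynomially solvable. Its proof, the only one known to us, is a reduction from 3-SAT that adapts a disjoint paths construction of Li et al.~\cite{LMS}. It requires a gadget for each variable and each clause, unremovable arcs simulated by $k+1$ parallel copies, and a budget $k$ that grows with the formula. The same paper leaves open the complexity for constant $k$ and the existence of constant factor approximation algorithms.

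Our proof rests on one observation: \emph{the longer a route is, the less the interdictor gains by blocking it}. We place two parts of a network in series. A block in the first part is very costly for the evader. A block in the second part is harmless, because there she has a spare arc that the interdictor has not seen. He is drawn to the second part exactly when her route through the first part is long enough, and we choose the costs so that only a Hamiltonian path is long enough.

Several ingredients have precedents. The use of known expensive arcs, parallel to the cheap ones, to steer the interdictor comes from~\cite{KP}. Hamiltonicity is a standard source of hardness. In related settings it is used by Henke and Wulf~\cite{HW} for a bilevel shortest path problem, and by Assos et al.~\cite{ADD} for planning against a best-responding learner in a repeated matrix game. Turning such a reduction into an approximation gap by means of very expensive arcs goes back to Sahni and Gonzalez~\cite{SG}. Apart from shortest path algorithms, the only result that our proofs use is the $NP$-completeness of the directed Hamiltonian path problem.

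The paper is organized as follows:
\begin{itemize}
\item In Section~\ref{sec:model}, we recall the model of~\cite{KP} for two decision epochs.
\item In Section~\ref{sec:NP}, we prove the theorem of~\cite{KP} with $k=1$ and three initially known arcs. We then answer the two questions above for general directed networks with arbitrary initial information: for every fixed $k$ the problem is strongly $NP$-hard and, unless $P=NP$, cannot be approximated within any constant factor.
\end{itemize}
Section~\ref{sec:conclusions} contains concluding remarks.

\medskip
\noindent\textbf{Notation.} Throughout, $G=(N,A)$ is a connected directed graph with nonnegative arc costs, source $s$ and destination $f$. Parallel arcs are allowed; see, however, Remark~\ref{rem:simple}. For $A'\subseteq A$ we write $G[A']=(N,A')$. Paths are simple and directed, and $\ell(P)$ is the total cost of the arcs of a path $P$. The least cost of an $s$-$f$ path in $G$ is denoted by $z(G)$, with $z(G)=+\infty$ if no such path exists.

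\section{Mathematical Model}\label{sec:model}

The interdictor has a budget $k\geq 1$ and starts with a set $A_0\subseteq A$ of known arcs. Each decision epoch $t\in\{1,2\}$ has three steps:
\begin{enumerate}
\item The interdictor blocks a set $I_t\subseteq A_{t-1}$ with $|I_t|\leq k$. The block lasts for this epoch only.
\item The evader takes an $s$-$f$ path $P_t$ in $G[A\setminus I_t]$ and pays $\ell(P_t)$.
\item The set of known arcs becomes $A_t=A_{t-1}\cup P_t$.
\end{enumerate}
The evader minimizes her \emph{cumulative loss} $\ell(P_1)+\ell(P_2)$. We keep the assumptions of~\cite{KP} and their numbering.

\medskip
\textbf{A1.} The interdictor is \emph{greedy}, that is,
\begin{equation}\label{eq:greedy}
I_t\in\argmax\{z(G[A_{t-1}\setminus I]):\ I\subseteq A_{t-1},\ |I|\leq k\}.
\end{equation}

\textbf{A2.} No set of $k$ arcs separates $f$ from $s$ in $G$.

\textbf{A3.} Ties are settled by a deterministic rule that is \emph{consistent}: a set selected from a collection is also selected from every subcollection that contains it.

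\textbf{A4.} The evader knows the whole instance and sees $I_t$ before she chooses $P_t$.

\textbf{A5.} The interdictor knows the exact cost of each arc of $A_{t-1}$ in epoch $t$.

\medskip
For membership in $NP$, and only there, we take the rule in \textbf{A3} to be computable in polynomial time on a listed collection. The lexicographic order is an example.

\begin{definition}
An \emph{evasion policy} prescribes the evader's reply $P_t$ to each blocking set $I_t$, given the preceding history. The interdictor is a \emph{greedy semi-oracle} if he knows this policy and chooses among the optimal solutions of~\eqref{eq:greedy} as follows. He keeps those with the costliest reply, among them he keeps those of largest cardinality, and then he applies \textbf{A3}. A pair $(P_1,P_2)$ is \emph{feasible} if some policy produces it against this interdictor.
\end{definition}

\section{Computational Complexity}\label{sec:NP}

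The decision version of the evader's problem is the following.

\medskip
\noindent\textbf{Problem 2-EP.}\\
\textit{Instance}: a network $G$ with nodes $s$ and $f$, a set $A_0\subseteq A$, a budget $k$ and a threshold $h>0$.\\
\textit{Question}: does some feasible pair $(P_1,P_2)$ satisfy $\ell(P_1)+\ell(P_2)\leq h$? \hfill$\square$

\medskip
As in~\cite{KP}, polynomial solvability of the interdiction problem in $G[A_0]$ and $G[A_1]$ is understood to include checking, in polynomial time, whether a given pair of paths is feasible. On any class of instances with this property, \textbf{2-EP} belongs to $NP$, with the pair as a certificate.

\emph{The instances with any fixed $k$ form such a class.} Indeed, there are $O(|A|^k)$ blocking sets, so all optimal solutions of~\eqref{eq:greedy} can be listed by shortest path computations. If the semi-oracle selects $I$ from this list, then by \textbf{A3} he still selects $I$ when the replies to the other listed sets are made cheaper. Hence $(P_1,P_2)$ is feasible if and only if, for each $t\in\{1,2\}$, some listed set $I$ disjoint from $P_t$ is selected when the evader answers $I$ with $P_t$ and all other listed sets with shortest available paths. This test takes polynomial time.

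For hardness we use a classical $NP$-complete problem; see~\cite[Problem GT39]{GJ}.

\medskip
\noindent\textbf{Problem HP.}\\
\textit{Instance}: a directed graph $H=(V,E)$ and distinct nodes $p,q\in V$.\\
\textit{Question}: does $H$ have a Hamiltonian $p$-$q$ path, i.e., one that visits all of $V$? \hfill$\square$

\medskip
We may assume that $H$ is weakly connected, since otherwise the answer is ``no.'' Let $L=2(|V|-1)\geq 2$, and let $M$ be an integer with $M>2L$. To obtain $G$, give every arc of $H$ cost $2$, and add two nodes $s$, $f$ and the following six arcs (see Figure~\ref{fig}):
\[
\begin{array}{l|ccc|ccc}
\text{arc} & a & b & b' & x & y & w\\ \hline
\text{ends} & (s,p) & (q,f) & (q,f) & (s,q) & (p,q) & (q,f)\\
\text{cost} & 0 & 0 & 0 & M+L-1 & M & M
\end{array}
\]
Set $A_0=\{x,y,w\}$, $k=1$ and $h=2L$. Assumption \textbf{A2} holds, because the paths $(x,b)$ and $(a,y,b')$ are arc-disjoint.

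\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,thick,
  vtx/.style={circle,draw,fill=white,minimum size=7mm,inner sep=0pt},
  lab/.style={font=\footnotesize}]
\fill[gray!15] (5.5,0) ellipse (3.1 and 0.8);
\node[vtx] (s) at (0,0) {$s$};
\node[vtx] (p) at (3.1,0) {$p$};
\node[vtx] (q) at (7.9,0) {$q$};
\node[vtx] (f) at (12.3,0) {$f$};
\node[lab] at (5.5,0) {$H$ (all arcs cost $2$)};
\draw[->] (s) -- node[lab,above] {$a:\ 0$} (p);
\draw[->] (q) to[bend left=40] node[lab,above] {$b:\ 0$} (f);
\draw[->] (q) -- node[lab,above] {$b':\ 0$} (f);
\draw[->,dashed] (s) to[bend left=42] node[lab,above] {$x:\ M+L-1$} (q);
\draw[->,dashed] (p) to[bend right=55] node[lab,below] {$y:\ M$} (q);
\draw[->,dashed] (q) to[bend right=40] node[lab,below] {$w:\ M$} (f);
\end{tikzpicture}
\caption{\footnotesize The network $G$, with arc names and costs. Initially the interdictor knows only the three dashed arcs.}
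\label{fig}
\end{figure}

\begin{theorem}\label{th}
Problem \textbf{2-EP} is strongly $NP$-complete for network instances on which the interdiction problem in $G[A_0]$ and $G[A_1]$ is polynomially solvable. This is so already for $k=1$ and $|A_0|=3$.
\end{theorem}

\begin{proof}
Polynomial solvability and membership in $NP$ were shown above. It remains to verify the reduction.

Call an $s$-$f$ path \emph{cheap} if it avoids $A_0$. Every other $s$-$f$ path costs at least $M$. A cheap path has the form $(a,Q,b)$ or $(a,Q,b')$, where $Q$ is a $p$-$q$ path in $H$. Its cost $\ell(Q)$ equals $L$ if $Q$ is Hamiltonian, and is at most $L-2$ otherwise. Since $I_1\subseteq A_0$, all cheap paths are available at $t=1$.

Suppose that $P_1$ is cheap; by symmetry, let $P_1=(a,Q,b)$. The interdictor now knows three routes from $s$ to $q$, namely $(a,Q)$, $(a,y)$ and $x$, of costs $\ell(Q)<M<M+L-1$. He knows two routes from $q$ to $f$, namely $b$ and $w$, of costs $0$ and $M$. Therefore,
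\[
z(G[A_1\setminus\{a\}])=M+L-1,\qquad z(G[A_1\setminus\{b\}])=M+\ell(Q).
\]
Any other choice of at most one arc leaves $(a,Q,b)$ or $(a,y,b)$ intact, and so has value at most $M$. Thus \eqref{eq:greedy} has a unique optimal solution at $t=2$:
\begin{equation}\label{eq:key}
I_2=\{b\}\ \text{ if $Q$ is Hamiltonian},\qquad I_2=\{a\}\ \text{ otherwise}.
\end{equation}

$\Rightarrow$ Let $Q$ be a Hamiltonian $p$-$q$ path. The evader takes $P_1=(a,Q,b)$. By~\eqref{eq:key} only $b$ is then blocked, and she takes $P_2=(a,Q,b')$. Her cumulative loss is $2L=h$.

$\Leftarrow$ Suppose that there is no Hamiltonian $p$-$q$ path. If $P_1$ is not cheap, then it costs at least $M$. If $P_1$ is cheap, then $a$ is blocked by~\eqref{eq:key}, so $P_2$ starts with $x$ and costs at least $M$. In both cases the cumulative loss is at least $M>h$.

For $M=2L+1$ all numbers in the instance are $O(|V|)$, so the hardness is strong.
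\end{proof}

The choice of $I_1$ played no role in the reduction, and the maximizer in~\eqref{eq:key} is unique. Hardness therefore holds against every interdictor who satisfies \textbf{A1}, whether or not he is a semi-oracle. Moreover, $M$ can be made as large as we wish, which leads to the answers to the two questions of~\cite{KP}.

\begin{proposition}\label{prop}
Fix $k\geq 1$ and a polynomial $g$ with nonnegative integer coefficients. Problem \textbf{2-EP} with budget $k$ is strongly $NP$-complete. Unless $P=NP$, no polynomial-time algorithm finds, for every instance with budget $k$ and costs written in binary, a feasible pair whose cumulative loss is at most $2^{g(|A|)}$ times the optimum.
\end{proposition}

\begin{proof}
Add $k-1$ arcs $(s,f)$ of cost $0$ to both $G$ and $A_0$. There are now $k+1$ arc-disjoint $s$-$f$ paths, so \textbf{A2} holds. Every $s$-$f$ path other than the new arcs has positive cost, as it contains $x$, $y$ or an arc of $H$. Hence, in~\eqref{eq:greedy}, a set that misses a new arc has value $0$, while a set that contains all of them has positive (possibly infinite) value. So the interdictor blocks all new arcs in both epochs, and uses his last unit of budget as in the proof of Theorem~\ref{th}. The optimal cumulative loss is thus at most $2L$ if $H$ has a Hamiltonian $p$-$q$ path, and at least $M$ otherwise.

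Taking $M=2L+1$ gives the first claim. For the second, take $M=2L\cdot 2^{g(|A|)}+1$. Since $|A|$ does not depend on $M$, this number has polynomially many bits. An algorithm with the stated guarantee would return a loss below $M$ exactly when a Hamiltonian $p$-$q$ path exists.
\end{proof}

\begin{remark}\label{rem:simple}
Strong $NP$-completeness persists on networks without parallel arcs and with costs in $\{0,1\}$, at the price of a larger set $A_0$. Take $M=2L+1$ and subdivide each arc into two or more arcs of cost $0$ or $1$ with the same total cost. Put the pieces in $A_0$ exactly when the original arc is in $A_0$. The size stays polynomial, and blocking a piece has the same effect as blocking the original arc.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The evader's problem is hard for a simple reason: to divert a greedy interdictor she may have to show him a long path, and long paths are hard to find. Two decision epochs, one blocked arc per epoch and three initially known arcs are enough for this effect.

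Some initial information is needed when $k=1$: for two epochs, $A_0=\emptyset$ and distinct path costs, it is shown in~\cite{KP} that taking a shortest available path in each epoch is optimal against a greedy semi-oracle. Our reduction also relies on directed cycles in $H$, since longest paths in acyclic graphs are easy to compute. It would be interesting to determine the complexity of \textbf{2-EP} on acyclic networks with a fixed budget.

\end{document}
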